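\documentclass[12pt,english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{A short consistency proof for tetrad logit with ordered outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two tetrad logit estimators that Muris, Pakel, and Zhang (2025) propose for directed networks with ordered outcomes and category-specific fixed effects.
We give a short proof of their consistency theorem, using one Taylor inequality and one variance bound at the true parameter.
The proof needs no limiting objective function, no uniform convergence, and no law of large numbers for the number of informative tetrads.
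It covers both estimators at once and does not use the moment assumption on the covariates.
We also consider sparse networks, in which the population of nodes changes with the network size.
A counterexample shows that the original assumptions are then insufficient when covariates are unbounded.
Our proof applies unchanged under a truncated rank condition, which holds for bounded covariates and is implied by the properties on which the original proof relies.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Links in economic and social networks often come in grades: two students may be acquaintances, friends, or best friends.
\citet{MPZ}, henceforth MPZ, model such data by an ordered logit in which every node has its own sender and receiver effect at every threshold.
They remove these effects by conditioning within groups of four nodes, called tetrads, and combine the thresholds in two ways.
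The equally-weighted tetrad logit estimator (ETLE) averages within each threshold before adding, while the pooled tetrad logit estimator (PTLE) adds all contributions directly.
Their main theorem states that both are consistent if every threshold carries enough information, and that PTLE is consistent if the thresholds do so jointly.

Our primary contribution is a simpler proof of this theorem.
The proof in MPZ introduces a limiting objective function with a unique maximizer.
It then proves a law of large numbers at every parameter value, controls the random number of informative tetrads, and passes from pointwise to uniform convergence.
This is done once for each estimator.
We replace these steps by a single comparison.
The log-likelihood lies below a quadratic whose coefficients are the score and a truncated Hessian at the true parameter, and one variance bound controls both coefficients.
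It follows that the true parameter has a higher likelihood than every point outside a small ball around it.
This conclusion is preserved by positive weights, random or not, so ETLE needs no separate analysis.

Our second contribution concerns sparsity.
The sampling assumption in MPZ draws the nodes from one population.
Under that assumption we prove their theorem in full, with no added condition.
However, the share of informative tetrads can tend to zero only if the population is allowed to change with the network size.
If the assumption is read in this wider way, the theorem is false: we construct two designs that satisfy all the assumptions and have different coefficients, but generate the same data with probability tending to one.
It becomes true, with the same proof, if the rank condition survives the removal of tetrads with very large regressors.
This is automatic for bounded covariates, and it follows from the two properties on which the original proof rests.
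No case established by that proof is therefore lost.

Our work draws on two bodies of literature.
In the network formation literature, conditioning on tetrads is due to \citet{Charbonneau} and \citet{Graham}, and \citet{Jochmans} develops the asymptotic theory for directed networks.
His consistency proof is the one adapted by MPZ and by \citet{Szini}.
We keep one of its ingredients, the variance bound obtained by counting overlapping tetrads, an idea that goes back to \citet{Hoeffding}.
For related network models, \citet{Resende} dispense with a limiting objective, and \citet{DGS} use a lower bound on the Hessian of the target criterion.
Both still prove that the sample objective approaches its target as a function of the parameter.
In the literature on generalized linear models, comparing the score with a lower bound on the curvature is a classical route to consistency \citep[e.g.,][]{FK}, and we take the idea from there.
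What we add is the observation that, after truncation, the Hessian assumption of MPZ already bounds every second moment that this route needs.

Sections \ref{sec:model} and \ref{sec:identification} recall the model and the conditional likelihood.
Section \ref{sec:estimation} states the consistency theorem, and Section \ref{sec:alternative} treats changing populations.
Proofs are collected in the appendix, where Sections \ref{app:sufficiency} and \ref{app:consistency} form the complete proof of the main theorem.
Assumptions 1--6 and Theorems 1--2 are numbered as in MPZ.

\section{Model}
\label{sec:model}

There are $N$ nodes.
For every ordered pair $(i,j)$ with $i\neq j$, the data contain an outcome $Y_{ij}\in\{0,\dots,M\}$ and covariates $X_{ij}\in\mathbb R^k$, with $M$ and $k$ fixed.
Node $i$ has unobserved sender and receiver effects $F_i=(\lambda_{im},\delta_{im})_{m=1}^M$, and the thresholds $\lambda_{im}+\delta_{jm}$ are nondecreasing in $m$.
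The effects may be related to the covariates in any way.
Write $\mathbf X$ and $\mathbf F$ for the collections of all covariates and all fixed effects.

Let $\Lambda(z)=e^z/(1+e^z)$ and $f=\Lambda(1-\Lambda)$.
The function $f$ is positive, even, decreasing on $[0,\infty)$, and at most $1/4$.
We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\succeq$ for the positive semidefinite order.

\begin{assumption}[Likelihood]\label{a:likelihood}
Given $(\mathbf X,\mathbf F)$, the outcomes are independent across dyads, and
\[
P(Y_{ij}\ge m\mid \mathbf X,\mathbf F)=\Lambda(X_{ij}'\beta_0-\lambda_{im}-\delta_{jm}),\qquad m=1,\dots,M.
\]
\end{assumption}

\section{Identification}
\label{sec:identification}

A tetrad $\sigma=(i_1,i_2,j_1,j_2)$ consists of four distinct nodes, two senders $i_1<i_2$ and two receivers $j_1<j_2$.%
\footnote{Including all orderings of the senders and of the receivers repeats each likelihood contribution four times and changes neither estimator.}
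The set $\Sigma$ of tetrads has $q_N=\binom N2\binom{N-2}2$ elements.
For a cutoff $m$, let $D_{ij}(m)=\mathbf 1\{Y_{ij}\ge m\}$.
The tetrad is \emph{informative} at $m$ if
\[
\bigl(D_{i_1j_1}(m),D_{i_1j_2}(m),D_{i_2j_1}(m),D_{i_2j_2}(m)\bigr)\in\{(1,0,0,1),\,(0,1,1,0)\}.
\]
Let $S_{m\sigma}$ be the indicator of this event and $y_{m\sigma}$ the indicator of the first pattern, and put
\[
r_\sigma=(X_{i_1j_1}-X_{i_1j_2})-(X_{i_2j_1}-X_{i_2j_2}).
\]
The following result of MPZ applies the argument of \citet{Charbonneau} at each cutoff.

\begin{thm}[Sufficiency]\label{thm:sufficiency}
Under Assumption \ref{a:likelihood}, for all $m$ and $\sigma$,
\[
P(y_{m\sigma}=1\mid S_{m\sigma}=1,\mathbf X,\mathbf F)=\Lambda(r_\sigma'\beta_0).
\]
\end{thm}
\begin{proof}See Appendix \ref{app:sufficiency}.\end{proof}

\section{Estimation}
\label{sec:estimation}

By Theorem \ref{thm:sufficiency}, an informative tetrad is one observation from a binary logit model.
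Its log-likelihood, score, and Hessian are
\begin{align*}
l_{m\sigma}(\beta)&=S_{m\sigma}\bigl[y_{m\sigma}\log\Lambda(r_\sigma'\beta)+(1-y_{m\sigma})\log(1-\Lambda(r_\sigma'\beta))\bigr],\\
s_{m\sigma}(\beta)&=S_{m\sigma}\bigl(y_{m\sigma}-\Lambda(r_\sigma'\beta)\bigr)r_\sigma,\\
H_{m\sigma}(\beta)&=-S_{m\sigma}f(r_\sigma'\beta)\,r_\sigma r_\sigma'.
\end{align*}
Summing over tetrads gives $L_{mN}=\sum_\sigma l_{m\sigma}$, $H_{mN}=\sum_\sigma H_{m\sigma}$, and the count $q^*_{mN}=\sum_\sigma S_{m\sigma}$.
Let $p_{mN}=E[q^*_{mN}]/q_N$ and $p_N=\sum_m p_{mN}$.

\subsection{Two estimators}

The ETLE and the PTLE are any maximizers
\[
\check\beta_N\in\argmax_{\beta\in B}\sum_{m=1}^M\frac{L_{mN}(\beta)}{q^*_{mN}},
\qquad
\widehat\beta_N\in\argmax_{\beta\in B}\sum_{m=1}^M L_{mN}(\beta),
\]
respectively.
If some $q^*_{mN}$ is zero, $\check\beta_N$ may be defined arbitrarily.
MPZ study these estimators under the following assumptions.

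\begin{assumption}[Sampling]\label{a:sampling}
The nodes, with their characteristics and fixed effects, are independent draws from one population.
\end{assumption}

The covariates belong to the sampled nodes.
For example, $X_{ij}$ may be a function of the characteristics of $i$ and $j$ and of an i.i.d.\ dyad-level shock.
We use two consequences of Assumption \ref{a:sampling} for the covariates and fixed effects of a tetrad:
\begin{enumerate}
\item[(S1)] they are independent of those of any tetrad with which it has no node in common;
\item[(S2)] their joint distribution is the same for all $\sigma$ and $N$.
\end{enumerate}

\begin{assumption}[Parameter space]\label{a:parameter}
The set $B\subset\mathbb R^k$ is compact and has $\beta_0$ in its interior.
\end{assumption}

\begin{assumption}[Moments]\label{a:moments}
$E\|X_{ij}\|^2$ is bounded uniformly over dyads.
\end{assumption}

\begin{assumption}[Information at each cutoff]\label{a:each}
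For every $m$, $Np_{mN}\to\infty$ and $(q_Np_{mN})^{-1}E[H_{mN}(\beta_0)]$ converges to a matrix of rank $k$.
\end{assumption}

\begin{assumption}[Pooled information]\label{a:pooled}
$Np_N\to\infty$ and $(q_Np_N)^{-1}\sum_m E[H_{mN}(\beta_0)]$ converges to a matrix of rank $k$.
\end{assumption}

\begin{thm}[Consistency]\label{thm:consistency}
Let Assumptions \ref{a:likelihood}--\ref{a:moments} hold, and let $N\to\infty$.
\begin{enumerate}
\item If Assumption \ref{a:each} holds, then $\check\beta_N\to_p\beta_0$ and $\widehat\beta_N\to_p\beta_0$.
\item If Assumption \ref{a:pooled} holds, then $\widehat\beta_N\to_p\beta_0$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:consistency}.\end{proof}

We list Assumption \ref{a:moments} only to match the original statement; the proof does not use it.
The proof also shows that part 1 holds for any maximizer of $\sum_m w_{mN}L_{mN}$, where the weights $w_{mN}>0$ may depend on the data in any way.

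\subsection{Rate of convergence}

As \citet{Graham} and \citet{Jochmans} observed, the scores of two tetrads are uncorrelated unless the tetrads share a dyad.
Inserting this fact into our proof gives a rate.

\begin{cor}\label{cor:rate}
In part 1 of Theorem \ref{thm:consistency}, both estimation errors are $O_p\bigl((N^2\min_m p_{mN})^{-1/2}\bigr)$.
In part 2, $\widehat\beta_N-\beta_0=O_p\bigl((N^2p_N)^{-1/2}\bigr)$.
\end{cor}
\begin{proof}See Appendix \ref{app:extensions}.\end{proof}

For $M=1$, \citet{Jochmans} obtains this rate, together with asymptotic normality, under a sixth-moment assumption.

\section{Alternative sampling specifications}
\label{sec:alternative}

Under (S2), $p_{mN}$ does not vary with $N$.
To cover the sparse networks that motivate MPZ, we now drop (S2) and let the distribution of node $i$ depend on both $i$ and $N$.
This includes nonrandom fixed effects that diverge.

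\subsection{Changing populations}

Let $A$ denote a set of cutoffs, and let $n=q_N\sum_{m\in A}p_{mN}$ be the expected number of informative tetrad-cutoff pairs with cutoff in $A$.
We say that $A$ satisfies the \emph{truncated rank condition} if there are $K<\infty$ and $\kappa>0$ such that, for all large $N$,
\begin{equation}\label{eq:rank}
\sum_{m\in A}\sum_{\sigma\in\Sigma}E\bigl[-H_{m\sigma}(\beta_0)\,\mathbf 1\{\|r_\sigma\|\le K\}\bigr]\succeq\kappa n I_k.
\end{equation}

\begin{thm}\label{thm:sparse}
Theorem \ref{thm:consistency} and Corollary \ref{cor:rate} remain true if Assumption \ref{a:sampling} is replaced by \textup{(S1)} and \eqref{eq:rank}.
Here \eqref{eq:rank} is required for each $A=\{m\}$ in part 1, and for $A=\{1,\dots,M\}$ in part 2.
\end{thm}
\begin{proof}See Appendix \ref{app:extensions}.\end{proof}

If the covariates are uniformly bounded, as in the simulations and the application of MPZ, the indicator in \eqref{eq:rank} equals one for large $K$.
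The condition then follows from Assumption \ref{a:each} or \ref{a:pooled}.

\subsection{The role of the truncated rank condition}

The two results in this subsection are not needed for the theorems above.
They show that \eqref{eq:rank} costs nothing relative to the original proof, and that it cannot be omitted.

The proof in MPZ uses two properties, which it takes to follow from the assumptions.
For the relevant set $A$ of cutoffs, they are:%
\footnote{MPZ use (P1) with variances in place of second moments. When the nodes are identically distributed for each $N$, (P2) gives $\sum_{m\in A}\sum_\sigma(E[l_{m\sigma}(\beta)])^2=O(n^2/q_N)=O(n)$, so the two versions are equivalent.}
\begin{enumerate}
\item[(P1)] $\sum_{m\in A}\sum_\sigma E[l_{m\sigma}(\beta)^2]=O(n)$ for every $\beta\in B$;
\item[(P2)] $n^{-1}\sum_{m\in A}E[L_{mN}(\beta)]$ converges pointwise on $B$ to a finite function whose unique maximizer is $\beta_0$.
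\end{enumerate}

\begin{prop}\label{prop:implied}
Under Assumption \ref{a:parameter}, \textup{(P1)} and \textup{(P2)} imply \eqref{eq:rank}.
\end{prop}
\begin{proof}See Appendix \ref{app:rank}.\end{proof}

\begin{prop}\label{prop:counter}
There are two sequences of designs, with different values of $\beta_0$, such that no estimator is consistent under both.
In each, the nodes are i.i.d.\ for every $N$, the distribution of their characteristics does not depend on $N$, and Assumptions \ref{a:likelihood} and \ref{a:parameter}--\ref{a:pooled} hold.
\end{prop}
\begin{proof}See Appendix \ref{app:rank}.\end{proof}

In these designs, the expected Hessian owes its full rank to nodes with very large covariates.
Such nodes are too rare to appear in the sample.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Sufficiency}
\label{app:sufficiency}

\begin{proof}[Proof of Theorem \ref{thm:sufficiency}]
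Given $(\mathbf X,\mathbf F)$, the four indicators $D_{ij}(m)$ are independent, with log-odds $\eta_{ij}=X_{ij}'\beta_0-\lambda_{im}-\delta_{jm}$.
The probability of $(1,0,0,1)$ divided by that of $(0,1,1,0)$ is therefore
\[
\exp(\eta_{i_1j_1}-\eta_{i_1j_2}-\eta_{i_2j_1}+\eta_{i_2j_2})=\exp(r_\sigma'\beta_0).\qedhere
\]
\end{proof}

\subsection{Consistency}
\label{app:consistency}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
In part 1, let $A$ consist of any one cutoff; in part 2, let $A=\{1,\dots,M\}$.
Put $n=q_N\sum_{m\in A}p_{mN}$.
For $a=(m,\sigma)\in A\times\Sigma$ and a constant $K$ chosen below, write
\[
s_a=s_{m\sigma}(\beta_0),\qquad G_a=-H_{m\sigma}(\beta_0),\qquad J_a=G_a\mathbf 1\{\|r_\sigma\|\le K\}.
\]
Let $s$, $G$, and $J$ be their sums over $a$, and let $L=\sum_{m\in A}L_{mN}$.
In either part, the assumption is that $Nn/q_N\to\infty$ and that $E[G]/n$ has a positive definite limit.

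\medskip\noindent\textbf{Step 1: Truncation.}
By (S2), neither $E[G]/n$ nor $E[J]/n$ depends on $N$.
The first is positive definite, and the second tends to the first as $K\to\infty$, by dominated convergence.
So we can fix $K$ and $\kappa>0$ with $E[J]\succeq\kappa nI_k$.

\medskip\noindent\textbf{Step 2: A quadratic upper bound.}
Let $b=\max_{\beta\in B}\|\beta\|$ and $c=2f(Kb)>0$.
If $\|\beta\|\le b$ and $\|r_\sigma\|\le K$, then $f(r_\sigma'\beta)\ge c/2\ge 2cf(r_\sigma'\beta_0)$.
Every term of $L$ is concave, so $-\nabla^2L\succeq2cJ$ on the ball $\{\|\beta\|\le b\}$, which contains $B$.
With $h=\beta-\beta_0$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
L(\beta)-L(\beta_0)\le h's-c\,h'Jh\qquad\text{for all }\beta\in B.
\end{equation}

\medskip\noindent\textbf{Step 3: A variance bound.}
Theorem \ref{thm:sufficiency} gives $E[s_a\mid\mathbf X,\mathbf F]=0$ and
\[
E\|s_a\|^2=E\bigl[S_{m\sigma}f(r_\sigma'\beta_0)\|r_\sigma\|^2\bigr]=E[\tr G_a].
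\]
Also $\|J_a\|=\tr J_a\le K^2$, so $\|J_a\|^2\le K^2\tr G_a$.
Hence $\sum_aE\|\xi_a\|^2=O(n)$, both for $\xi_a=s_a$ and for $\xi_a=J_a$.

By (S1) and Assumption \ref{a:likelihood}, two terms are independent if their tetrads have no node in common.
A node lies in $4q_N/N$ tetrads, so each term overlaps with at most $d=16Mq_N/N=o(n)$ terms.
Bounding each remaining covariance by the average of the two second moments, we obtain
\begin{equation}\label{eq:variance}
E\Bigl\|\sum_a(\xi_a-E[\xi_a])\Bigr\|^2\le d\sum_aE\|\xi_a\|^2=o(n^2).
\end{equation}
Fix $\varepsilon>0$.
By Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{eq:event}
J\succeq\tfrac12\kappa nI_k\qquad\text{and}\qquad\|s\|<\tfrac12c\kappa n\varepsilon .
\end{equation}

\medskip\noindent\textbf{Step 4: The estimators.}
On the event \eqref{eq:event}, inequality \eqref{eq:taylor} gives
\begin{equation}\label{eq:local}
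L(\beta)-L(\beta_0)\le\|h\|\bigl(\|s\|-\tfrac12c\kappa n\|h\|\bigr)<0
\qquad\text{for all }\beta\in B\text{ with }\|h\|\ge\varepsilon .
\end{equation}
Every maximizer of $L$ is thus within $\varepsilon$ of $\beta_0$, which proves part 2.

In part 1, with probability tending to one, \eqref{eq:event} holds at all $M$ cutoffs at once.
Then every $q^*_{mN}$ is positive, because $J\ne0$, and \eqref{eq:local} holds for every $L_{mN}$.
Multiply these $M$ strict inequalities by any positive weights and add them.
Every maximizer of the weighted sum is within $\varepsilon$ of $\beta_0$.
The weights $1/q^*_{mN}$ give ETLE, and unit weights give PTLE.
\end{proof}

\subsection{Rates and changing populations}
\label{app:extensions}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Given $(\mathbf X,\mathbf F)$, scores from tetrads with no dyad in common are independent and have mean zero, so they are uncorrelated.
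A dyad lies in fewer than $N^2$ tetrads.
For the score, \eqref{eq:variance} therefore holds with $d=4MN^2$, and $\|s\|=O_p(N\sqrt n)$.
When $J\succeq\frac12\kappa nI_k$, \eqref{eq:taylor} gives $L(\beta)<L(\beta_0)$ as soon as $\|h\|$ exceeds $2\|s\|/(c\kappa n)=O_p(N/\sqrt n)$.
Since $q_N$ is of order $N^4$, this is the rate in part 2.
For part 1, repeat Step 4 with the largest of the $M$ radii.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Property (S2) was used only in Step 1, and the conclusion of that step is \eqref{eq:rank}.
\end{proof}

\subsection{The truncated rank condition}
\label{app:rank}

\begin{proof}[Proof of Proposition \ref{prop:implied}]
Write $E_N[g]=n^{-1}\sum_{m\in A}\sum_\sigma E[S_{m\sigma}g_{m\sigma}]$.
This is the expectation under a probability distribution on informative pairs, and we drop the subscripts $m$ and $\sigma$.
For such a pair, put $u=(2y-1)r$ and
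\[
\psi(\beta)=-l(\beta)=\log(1+e^{-u'\beta})\ge0.
\]
Choose $\rho>0$ so that the cube $\beta_0+[-2\rho,2\rho]^k$ lies in $B$, and let $\Psi$ be the maximum of $\psi$ over its vertices.
By (P1), $E_N[\Psi^2]\le C$ for some constant $C$ and all large $N$.

We first show that large regressors contribute little.
Since $\psi(\beta)\ge-u'\beta$, a suitable vertex gives $\Psi\ge-u'\beta_0+2\rho\|r\|$.
For $\|\beta-\beta_0\|\le\rho$, it follows that $\psi(\beta)\le e^{-u'\beta}\le e^{\Psi-\rho\|r\|}$, and convexity gives $\psi(\beta)\le\Psi$.
Use the first bound when $\Psi\le\rho K/2$ and the second otherwise:
\begin{equation}\label{eq:tail}
E_N\bigl[\psi(\beta)\mathbf 1\{\|r\|>K\}\bigr]\le e^{-\rho K/2}+\frac{2C}{\rho K}.
\end{equation}

Finite convex functions that converge pointwise to a finite limit on an open convex set converge uniformly on its compact subsets, and the limit is continuous \citep[Theorems 10.1 and 10.8]{Rockafellar}.
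By (P2), there is therefore a $\gamma>0$ such that
\[
E_N[\psi(\beta_0+\rho v)-\psi(\beta_0)]\ge2\gamma
\]
for all large $N$, uniformly over unit vectors $v$.
Choose $K$ so that the right side of \eqref{eq:tail} is at most $\gamma$.
Because $\psi(\beta_0)\ge0$ and $|\psi(\beta_0+\rho v)-\psi(\beta_0)|\le\rho|r'v|$, we obtain
\[
E_N\bigl[|r'v|\,\mathbf 1\{\|r\|\le K\}\bigr]\ge\gamma/\rho .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:rank} holds with $\kappa=f(K\|\beta_0\|)\gamma^2/\rho^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $M=1$, $k=2$, and $B=[-2,2]^2$.
The two designs have $\beta_0=e_1$ and $\beta_0=e_2$, the coordinate vectors.
In each, let $v$ be the other coordinate vector, and let $\iota=(1,1)'$.

\medskip\noindent\textbf{The designs.}
Each node draws four independent variables.
The signs $R_i$ and $V_i$ are uniform on $\{-1,1\}$, and $T_i$ is uniform on $[0,1]$.
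The vector $U_i$ equals $0$, $W_ie_1$, or $W_ie_2$ with probabilities $1/2$, $1/4$, and $1/4$, where $W_i$ is independent of this choice and $P(W_i>x)=x^{-3}$ for $x\ge1$.
Set
\[
X_{ij}=(R_i\iota+U_i)V_j,
\]
so that $E\|X_{ij}\|^2=7/2$.
Let $t=N^{2/5}$ and $w_i=U_i'v$.
Call node $i$ \emph{active} if $w_i>t$, or if $U_i=0$ and $T_i\le1/t$.
Set $\delta_{i1}=0$ for all nodes.
Set $\lambda_{i1}=0$ for active nodes and $\lambda_{i1}=N+1+\|U_i\|$ for the others.
Finally, let $Y_{ij}=\mathbf 1\{X_{ij}'\beta_0-\lambda_{i1}\ge\epsilon_{ij}\}$, with independent standard logistic errors.

Assumptions \ref{a:likelihood}, \ref{a:parameter}, and \ref{a:moments} hold.
An active node has $U_i=w_iv$, which is orthogonal to $\beta_0$.
The index $X_{ij}'\beta_0-\lambda_{i1}$ therefore equals $R_iV_j$ if $i$ is active, and it is at most $-N$ otherwise.

\medskip\noindent\textbf{The information assumptions.}
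A node is active with probability $\pi_N=1/(2t)+1/(4t^3)$.
Direct integration gives
\[
E[w_i\mathbf 1\{i\text{ active}\}]=\frac3{8t^2},\qquad
E[w_i^2\mathbf 1\{i\text{ active}\}]=\frac3{4t},
\]
so $\tau_N=\operatorname{Var}(w_i\mid i\text{ active})\to3/2$.

Fix a tetrad, and let $E^*$ denote expectation given that both senders are active.
With $\Delta R=R_{i_1}-R_{i_2}$ and $\Delta V=V_{j_1}-V_{j_2}$, we then have
\[
r_\sigma=\Delta V\bigl(\Delta R\,\iota+(w_{i_1}-w_{i_2})v\bigr),\qquad r_\sigma'\beta_0=\Delta V\Delta R .
\]
Under $E^*$, the triple $(S_{1\sigma},\Delta R,\Delta V)$ has a distribution free of $N$ and is independent of the i.i.d.\ variables $w_{i_1},w_{i_2}$.
Hence
\[
E^*[S_{1\sigma}]=c_0,\qquad E^*[-H_{1\sigma}(\beta_0)]=c_1\iota\iota'+2c_2\tau_Nvv',
\]
where $c_0$, $c_1=E^*[S_{1\sigma}f(\Delta V\Delta R)(\Delta V\Delta R)^2]$, and $c_2=E^*[S_{1\sigma}f(\Delta V\Delta R)(\Delta V)^2]$ are positive constants.

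An informative tetrad needs a link from each sender.
If a sender is inactive, then $P(S_{1\sigma}=1\mid\mathbf X,\mathbf F)\le2e^{-N}$, so this case contributes $O(e^{-N})$ to both $E[S_{1\sigma}]$ and $E[H_{1\sigma}(\beta_0)]$.
Thus $p_{1N}\sim c_0\pi_N^2\sim c_0N^{-4/5}/4$, and
\[
-(q_Np_{1N})^{-1}E[H_{1N}(\beta_0)]\to(c_1\iota\iota'+3c_2vv')/c_0 .
\]
The limit is positive definite and $Np_{1N}\to\infty$, so Assumptions \ref{a:each} and \ref{a:pooled} hold.

\medskip\noindent\textbf{The data coincide.}
Build both designs from the same node variables and errors, so that they have the same covariates.
With probability at least $1-Nt^{-3}-N^2e^{-N}\to1$, all $\|U_i\|\le t$ and all $\epsilon_{ij}>-N$.
On this event the designs have the same active nodes, these nodes send the same links, and no other node sends a link.
Any estimator then takes the same value in both designs.
It cannot converge in probability to $e_1$ in one and to $e_2$ in the other.
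\end{proof}

\end{document}
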